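# A note on Efron-Stein inequalities for thermal measures

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The note [1] controls the thermal measure $\mu_{\beta f}\propto e^{\beta f}d\mu$ of a bounded function of independent variables by means of the operator $V^+$. Under $\mu_{\beta f}$ the variables are no longer independent. Does the thermal measure still satisfy an Efron-Stein inequality, and is its entropy still subadditive, up to a factor which does not depend on the number of variables?

I show that the first answer is yes, on every product space and for every $\beta\ge 0$, with the factor $\exp(v/2+16\sqrt v)$, where $v=\beta^2\|V^+(f)\|_\infty$ (Theorem 2). No smallness of $v$ is required, and the coefficient $1/2$ is optimal.

For the entropy a bound on $V^+$ alone is not enough. If in addition a single variable can change $\beta f$ by at most $b$, subadditivity holds with a factor which, for fixed $v$, has the optimal order $b/\ln b$ as $b\to\infty$ (Theorem 5). For $\beta<0$ even the variance inequality needs $b$, and the worst factor is doubly exponential in $b$ (Corollary 4). The lower bounds are in Proposition 8.

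## 2 A bound on the Jensen gap

**Lemma 1** *Let $H,H'$ be independent and identically distributed with values in a compact interval $I$. Let $\Phi\in C^2(I)$, with $\Phi''$ nonnegative and nonincreasing. Then*
$$E\Phi(H)-\Phi(EH)\le E\left[\big(\Phi(H)-\Phi(H')-\Phi'(H')(H-H')\big)1_{H>H'}\right].$$

**Proof.** Both sides are linear in $\Phi$ and vanish if $\Phi$ is affine. Up to an affine function, $\Phi$ is a positive mixture of the functions $t\mapsto(c-t)_+^2$, so it suffices to treat one of these. Put $Y=c-H$ and $Y'=c-H'$. The right side is
$$E\left[\big((Y'_+-Y_+)^2+2Y'_+Y_-\big)1_{Y<Y'}\right]=\sigma^2(Y_+)+2E[Y_+]E[Y_-].$$
The left side is $\sigma^2(Y_+)+(EY_+)^2-(EY_+-EY_-)_+^2$. Now use $a^2-(a-d)_+^2\le 2ad$ for $a,d\ge0$. ■

Two cases will be needed. Let $u,u'$ be bounded, independent and identically distributed, and let $z=(u-u')_+$. For $\Phi(t)=t\ln t$ and $H=e^u$, the integrand on the right is $e^u\phi(z)$, where
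$$\phi(z)=z-1+e^{-z}\le\min\{z,z^2/2\}.$$
For $0<\epsilon\le1/2$, $p=1/(1-\epsilon)$, $\Phi(t)=t^p$ and $H=e^{(1-\epsilon)u}$, it is
$$e^u\left(1-pe^{-\epsilon z}+(p-1)e^{-z}\right)\le e^u\min\{1,\epsilon z^2/2\}.$$
Indeed the bracket increases from $0$ to $1$, with derivative $p\epsilon(e^{-\epsilon z}-e^{-z})\le\epsilon z$.

## 3 Notation and known facts

The notation is adapted from [1] and [12]. Let $(\Omega,\mu)=\prod_{k=1}^n(\Omega_k,\mu_k)$ be a product of probability spaces and $\mathcal A(\Omega)$ the set of bounded measurable real functions on it. The operator $S_y^k$ replaces the $k$-th argument by $y$, and $E_k$ integrates over that argument. For $u\in\mathcal A(\Omega)$ I write $u'=S_y^ku$, a function of $(k,x,y)$. For such functions put
$$\langle F\rangle=\sum_kE_{x\sim\mu}E_{y\sim\mu_k}[F(k,x,y)].$$
The bracket is unchanged if primed and unprimed functions are exchanged. Let
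$$h_k=E_{y\sim\mu_k}\left[(f-S^k_yf)_+^2\right],\qquad V^+(f)=\sum_kh_k .$$

Expectation and variance under $\mu_f=e^fd\mu/E[e^f]$ are denoted $E_f$ and $\sigma_f^2$. For $G\ge0$ let $\mathrm{Ent}_f(G)=E_f[G\ln G]-E_f[G]\ln E_f[G]$. The subscript $k,f$ refers to the conditional measure $\mu_{k,f}=e^fd\mu_k/E_k[e^f]$, and the absence of a subscript to $\mu$. Define $K_{\rm var}(f)$ and $K_{\rm ent}(f)$ as the least constants in
$$\sigma_f^2(g)\le K_{\rm var}(f)\,E_f\Big[\sum_k\sigma_{k,f}^2(g)\Big],$$
$$\mathrm{Ent}_f(G)\le K_{\rm ent}(f)\,\mathcal L(G),\qquad\text{where }\mathcal L(G)=E_f\Big[\sum_k\mathrm{Ent}_{k,f}(G)\Big],$$
for all $g,G\in\mathcal A(\Omega)$ with $G\ge0$. Taking $G=1+tg$ and $t\to0$ shows that $K_{\rm var}\le K_{\rm ent}$. An inverse temperature $\beta\ge0$ will be absorbed in $f$, since $V^+(\beta f)=\beta^2V^+(f)$.

Under $\mu$, the gap $E\Phi(H)-\Phi(EH)$ is at most $\sum_kE[E_k\Phi(H)-\Phi(E_kH)]$ when $\Phi(t)=t\ln t$ or $\Phi(t)=t^p$, $1<p\le2$ (see [11] and Chapter 14 of [4]). So Lemma 1 gives, for $u\in\mathcal A(\Omega)$ and $z=(u-u')_+$,
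$$\mathrm{Ent}(e^u)\le\langle e^u\phi(z)\rangle,\tag{1}$$
$$\|e^u\|_1-\|e^u\|_{1-\epsilon}\le\left\langle e^u\min\{1,\epsilon z^2/2\}\right\rangle,\tag{2}$$
where $\|G\|_s=(EG^s)^{1/s}$. These are one-sided relatives of the $\Phi$-Sobolev inequalities in [3].

With $S_u(s)=\mathrm{Ent}(e^{su})/E[e^{su}]$, Herbst's argument takes the form
$$\ln\|e^u\|_s=Eu+\int_0^s\frac{S_u(t)}{t^2}\,dt,\qquad \lim_{t\to0}\frac{S_u(t)}{t^2}=\frac{\sigma^2(u)}2.\tag{3}$$
Lemma 1 and Theorem 2 of [1] state that, for $0\le s\le\beta$,
$$\sigma^2_{k,sf}(f)\le E_{k,\beta f}[h_k],\qquad S_f(\beta)\le\frac{\beta^2}2E_{\beta f}[V^+(f)].\tag{4}$$
The second of these also follows from (1). Finally, relative entropy satisfies
$$E_\rho[g]\le KL(\rho,\nu)+\ln E_\nu[e^g].\tag{5}$$

## 4 Thermal Efron-Stein inequalities

**Theorem 2** *If $f\in\mathcal A(\Omega)$ and $V^+(f)\le v$, then*
$$K_{\rm var}(f)\le\exp\left(\frac v2+16\sqrt v\right).$$

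For $v=0$ this is the Efron-Stein inequality. In general it gives a dimension-free spectral gap for the Gibbs sampler of $\mu_f$ which updates each variable at rate one.

The usual criteria on product spaces bound the oscillation of $f$, or impose weak dependence or contraction [6], [7]. For $f=\beta|\sum_k x_k|/\sqrt n$ on $\{-1,1\}^n$, both the oscillation and the Dobrushin coefficient are of order $\sqrt n$, while $V^+(f)\le2\beta^2$. The entropy bounds from spectral independence in [9] and [10] concern finite spin systems with marginals bounded below. Here the spaces and the $\mu_k$ are arbitrary.

The closest earlier results concern diffusions. Aida and Shigekawa [2] showed that a Lipschitz perturbation of the potential preserves a logarithmic Sobolev inequality. For strongly log-concave measures see [5], and Theorem 1.2 of [8], which records a Poincaré bound with the same leading exponent as above. I borrow the substitution $ge^{f/2}$ from this literature, and the case $v\le1$ below follows the proof of Theorem 2.1 in [8].

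For large $v$ a different argument is needed, because a general product measure has no logarithmic Sobolev inequality for the Efron-Stein form. The main step is a version of Herbst's argument which tolerates a small error in mean square.

**Proposition 3** *Let $L\ge1$, and let $u\in\mathcal A(\Omega)$ be nonnegative with $\mu\{u=0\}\ge1/2$. Suppose that $\delta,r\ge0$ are measurable functions of $(k,x,y)$ such that*

*(a) $e^{(u-\delta)/2}\le e^{u'/2}+r$,*

*(b) $\langle e^{su}\delta^2\rangle\le L^2E[e^{su}]$ for $0<s\le1$,*

*(c) $\langle r^2\rangle\le e^{-9L}$.*

*Then $\ln E[e^u]\le L^2/2+7L$.*

**Proof.** Put $z=(u-u')_+\le u$, $\tau=1/(4L)$ and $\epsilon=1/(8L^2)$. By (a) and $1-e^{-t/2}\ge t/(2+t)$,
$$r\ge e^{(u-\delta)/2}\frac t{2+t}\qquad\text{whenever }0\le t\le z-\delta.\tag{6}$$
We use (1) to bound $\|e^u\|_{1-\tau}$, and then (2) to reach the exponent $1$.

*Step 1.* We claim that for $0<s\le1-\tau$
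$$\frac{e^{su}\phi(sz)}{s^2}\le\frac{e^{su}\delta^2}{2(1-2\tau)^2}+e^{9L}r^2.\tag{7}$$
Suppose that the left side exceeds the first term on the right. The two bounds on $\phi$ then give $\delta<(1-2\tau)z$ and $\delta<\sqrt{2z/s}$. By (6) with $t=2\tau z$, and since $u\ge z$, the left side is at most
$$\frac{e^{su}z^2}2\le\frac{(1+\tau z)^2}{2\tau^2}\,e^{\delta-(1-s)z}\,r^2 .$$
If $s\le\tau$, then $\delta-(1-s)z\le-\tau z$. If $s>\tau$, use
$$\sqrt{2z/s}\le\frac{(1-s)z}2+\frac1{s(1-s)}.$$
In both cases
$$\delta-(1-s)z\le-\frac{\tau z}2+\frac1{\tau(1-\tau)}\le-\frac{\tau z}2+\frac{16L}3 .$$
Since $(1+t)^2e^{-t/2}\le4$ for $t\geq 0$, the coefficient of $r^2$ is at most $32L^2e^{16L/3}\le e^{9L}$. This proves (7).

Apply (1) to $su$, and use (7), (b), (c) and $E[e^{su}]\ge1$. As $(1-t)^{-2}\le1+6t$ on $[0,1/2]$, we get
$$\frac{S_u(s)}{s^2}\le\frac{L^2}{2(1-2\tau)^2}+1\le\frac{L^2}2+\frac{5L}2 .$$
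Letting $s\to0$ gives $\sigma^2(u)\le6L^2$. Since $\mu\{u=0\}\ge 1/2$, Cauchy-Schwarz gives $(Eu)^2\le E[u^2]/2$, so $Eu\le\sigma(u)\le5L/2$. By (3),
$$\ln\|e^u\|_{1-\tau}\le L^2/2+5L.\tag{8}$$

*Step 2.* With $\zeta=\min\{z,4L\}$ we have
$$e^u\min\{1,\epsilon z^2/2\}=\frac{e^u\zeta^2}{16L^2}\le\frac{e^u\delta^2}{4L^2}+4e^{2L}r^2 .$$
This is clear if $\delta\ge\zeta/2$. Otherwise $\delta<2L$, and (6) with $t=\zeta/2$ gives $r\ge e^{u/2-L}\zeta/(8L)$. So by (2), (b) and (c),
$$\|e^u\|_1-\|e^u\|_{1-\epsilon}\le\tfrac14\|e^u\|_1+4e^{-7L}\le\tfrac12\|e^u\|_1 .$$
Thus $\|e^u\|_1\le2\|e^u\|_{1-\epsilon}$. The function $p\mapsto\ln\|e^u\|_{1/p}$ is convex by Hölder's inequality, and $\epsilon<\tau$. Therefore
$$\ln\frac{\|e^u\|_1}{\|e^u\|_{1-\tau}}\le\frac{\tau/(1-\tau)}{\epsilon/(1-\epsilon)}\ln2\le\frac{8L}3\ln2\le2L .$$
Adding (8) completes the proof. ■

**Proof of Theorem 2.** Consider the unnormalized Dirichlet form of the Metropolis chain,
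$$Q(g)=\tfrac12\left\langle e^{f\wedge f'}(g-g')^2\right\rangle=\left\langle e^{f\wedge f'}(g-g')_+^2\right\rangle .$$
It satisfies
$$Q(g)\le E\Big[e^f\sum_k\sigma^2_{k,f}(g)\Big].\tag{9}$$
To see this, replace $g$ by $\tilde g=g-E_{k,f}[g]$ in the $k$-th term and expand the square. The mixed term can be dropped, because
$$E_kE_{y\sim\mu_k}\left[e^{f\wedge f'}\tilde g\tilde g'\right]=\int_0^\infty\left(E_k[\tilde g1_{e^f>t}]\right)^2dt\ge0,$$
and what remains is at most $E_k[e^f\tilde g^2]$. It now suffices to find a constant $m$ with
$$E\left[e^f(g-m)^2\right]\le e^{v/2+16\sqrt v}\,Q(g).\tag{10}$$

Suppose first that $v\le1$. Choose $m$ so that $w=(g-m)e^{f/2}$ has $Ew=0$. The Efron-Stein inequality gives $E[w^2]\le\langle\chi\,(w-w')^2\rangle$, where $\chi=1_{f>f'}+\frac121_{f=f'}$. Where $f\ge f'$ we have
$$|w-w'|\le|w|(f-f')/2+e^{f'/2}|g-g'| .$$
Minkowski's inequality yields $\|w\|_2\le\frac12\sqrt v\,\|w\|_2+\sqrt{Q(g)}$. This implies (10), since $(1-\sqrt v/2)^{-2}\le4^{\sqrt v}$.

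Now let $L=\sqrt v\ge1$. Assume for the moment that $g\ge0$ and $\mu\{g=0\}\ge1/2$, and put
$$u=2\ln\left(1+ge^{f/2}\right),\qquad\delta=(f-f')_+,\qquad r=e^{(f\wedge f')/2}(g-g')_+ .\tag{11}$$
Condition (a) holds because
$$e^{(u-\delta)/2}\le1+ge^{(f\wedge f')/2}\le1+g'e^{f'/2}+r .$$
Condition (b) follows from $V^+(f)\le L^2$, and $\langle r^2\rangle=Q(g)$. So Proposition 3 shows that $Q(g)\le e^{-9L}$ implies $E[e^fg^2]\le E[e^u]\le e^{L^2/2+7L}$. By homogeneity,
$$E[e^fg^2]\le e^{L^2/2+16L}\,Q(g).$$
For general $g$, let $m$ be a median of $g$ under $\mu$. Apply the last inequality to $(g-m)_+$ and $(m-g)_+$ and add. Since $Q((g-m)_+)+Q((m-g)_+)\le Q(g)$, this gives (10). ■

By (10) the same gap holds for the Metropolis chain with proposals from the $\mu_k$. Next I turn to negative temperatures. Say that $f$ has *differences at most $b$* if $|f-f'|\le b$ everywhere.

**Corollary 4** *Suppose that $V^+(f)\le v$ and that $f$ has differences at most $b$. With $L^2=\max\{1,ve^{b+2}\}$,*
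$$K_{\rm var}(-f)\le4\exp\left(b+L^2/2+16L\right).$$

**Proof.** Define $Q$ and the functions in (11) with $-f$ in place of $f$, so that $\delta=(f'-f)_+\le b$ and (a) holds. Where $z>b+2$, inequality (6) with $t=2$ gives $e^{u/2}\le2e^{b/2}r$. Hence (a) remains true for $\tilde\delta=\delta1_{z\le b+2}$ and $\tilde r=2e^{b/2}r$. By the symmetry of the bracket, for $0<s\le1$,
$$\langle e^{su}\tilde\delta^2\rangle\le e^{b+2}\langle e^{su'}(f'-f)_+^2\rangle=e^{b+2}E[e^{su}V^+(f)],$$
which gives (b). Also $\langle\tilde r^2\rangle=4e^bQ(g)$. The rest of the preceding proof is unchanged. ■

## 5 Subadditivity of entropy

**Theorem 5** *Suppose that $f\in\mathcal A(\Omega)$ has $V^+(f)\le v$ and differences at most $b>0$. Then*
$$K_{\rm ent}(f)\le400\,\frac b{\ln(1+b)}\,\exp\left(\frac v2+18\sqrt v\right).$$

As in the continuous theory [8], the plan is to prove the inequality with a defect and then remove the defect with the spectral gap. For logarithmic Sobolev inequalities the second step is Rothaus' lemma [13]. That argument uses the invariance of the Dirichlet form when a constant is added to $\sqrt G$, a property which $\mathcal L$ lacks. The following lemma takes its place.

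**Lemma 6** *Let $A,B\ge0$, and suppose that $\mathrm{Ent}_f(G)\le A\mathcal L(G)+BE_f[G]$ for all $G\in\mathcal A(\Omega)$ with $\inf G>0$. Then*
$$K_{\rm ent}(f)\le36A+(16B+26)K_{\rm var}(f).$$

**Proof.** For $a,m>0$ put $\psi(a,m)=a\ln(a/m)-a+m$ and $\Delta(a,m)=(\sqrt a-\sqrt m)^2$. Taylor's formula in the variable $t=\sqrt{a/m}$ gives
$$\psi=\Delta\int_0^14(1-\theta)\big(1+\ln(1-\theta+\theta t)\big)\,d\theta .$$
The logarithm is at most $\ln_+t$, and it is at least $\ln(1-\theta)$ and at least $\theta\ln t$. Hence
$$\Delta\le\psi\le\Delta\,\big(2+\ln_+(a/m)\big)\le3\psi.\tag{12}$$
Recall that $\mathrm{Ent}_{k,f}(G)$ is the minimum over $m$ of $E_{k,f}[\psi(G,m)]$, attained at $m_k=E_{k,f}[G]$.

By approximation and homogeneity we can assume $\inf G>0$ and $E_f[G]=1$. Put $\eta=E_f[\Delta(G,1)]=2(1-E_f\sqrt G)\le2$. We can assume $\eta>0$, and by (12)
$$\eta\le2\sigma_f^2(\sqrt G)\le2K_{\rm var}(f)\sum_kE_f[\Delta(G,m_k)]\le2K_{\rm var}(f)\mathcal L(G).\tag{13}$$

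For $t\ge2$ we apply the hypothesis to $T(G)$, where $T(a)=(\sqrt a-\sqrt t)_+^2+\eta$. Define
$$N(t)=E_f[G1_{G\ge4t}],\qquad R(t)=E_f\left[G\ln_+\frac G{4t}\right]=\int_t^\infty N(s)\frac{ds}s,$$
$$F(t)=\sum_kE_f\left[\Delta(G,m_k)1_{m_k/4<t<G}\right].$$
We have $E_f[T(G)]\le2\eta$ and $T\ge\eta$, and $T(a)\ge a/4$ for $a\ge4t$. Therefore
$$4\,\mathrm{Ent}_f(T(G))\ge4E_f\left[T(G)\ln\frac{T(G)}\eta\right]-8\eta\ge R(t)+N(t)\ln\frac t\eta-8\eta.\tag{14}$$

Since $\sqrt{T(a)}$ is a 1-Lipschitz function of $\sqrt a$, we have $\Delta(T(a),T(m))\le\Delta(a,m)$. Moreover
$$\ln_+\frac{T(a)}{T(m)}\le\ln4+\ln_+\frac am+1_{m/4<t<a}\ln\frac t\eta .$$
Indeed the left side vanishes if $a\le t$. If $a>t$, then $T(a)\le a$, while $T(m)\ge m/4$ for $m\ge4t$, and $T(m)\ge\eta\ge(m/4)(\eta/t)$ for $m<4t$. With (12) this gives
$$\mathcal L(T(G))\le\sum_kE_f[\psi(T(G),T(m_k))]\le6\mathcal L(G)+F(t)\ln\frac t\eta .$$
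Combining this with (14) and the hypothesis, we obtain for all $t\ge2$
$$R(t)+\big(N(t)-4AF(t)\big)\ln\frac t\eta\le24A\mathcal L(G)+8(B+1)\eta.\tag{15}$$

Let $t_0=\inf\{t\ge2:N(t)\ge4AF(t)\}$. It is finite because $F(t)=0$ for large $t$. Since $R$ is continuous, $R(t_0)$ is bounded by the right side of (15). Below $t_0$ we use (12) again:
$$R(2)-R(t_0)\le4A\int_2^{t_0} F(t)\frac{dt}t\le 4A\sum_kE_f\left[\Delta(G,m_k)\ln_+\frac{4G}{m_k}\right]\le12A\mathcal L(G).$$
Finally
$$\mathrm{Ent}_f(G)=E_f[\psi(G,1)]\le(2+\ln8)\eta+R(2)\le36A\mathcal L(G)+(8B+13)\eta,$$
and (13) completes the proof. ■

**Proof of Theorem 5.** Let $\inf G>0$ and $E_f[G]=1$. Write $\nu=\mu_f$, $\nu_k=\mu_{k,f}$ and $d\rho=G\,d\nu$. The conditional measures of $\rho$ are $d\rho_k=\gamma_k\,d\nu_k$, where $\gamma_k=G/E_{k,f}[G]$. Then
$$\mathrm{Ent}_f(G)=KL(\rho,\nu),\qquad \mathcal L(G)=\sum_kE_\rho[KL(\rho_k,\nu_k)].$$

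Apply (5) to $\ln(d\nu_k/d\mu_k)$ to get
$$KL(\rho_k,\mu_k)\le2KL(\rho_k,\nu_k)+\ln\frac{E_k[e^{2f}]}{(E_k[e^f])^2}.$$
Since $f-E_kf\le\sqrt{h_k}\le\sqrt v$, we have $d\mu_{k,2f}/d\nu_k\le e^f/E_k[e^f]\le e^{\sqrt v}$. So the thermal variance bound in (4) gives
$$\ln\frac{E_k[e^{2f}]}{(E_k[e^f])^2}=\int_0^1\!\!\int_0^1\sigma^2_{k,(s+t)f}(f)\,ds\,dt\le E_{k,2f}[h_k]\le e^{\sqrt v}E_{\nu_k}[h_k].$$
From $1\le2\gamma_k+2\Delta(\gamma_k,1)$, $h_k\le v$ and (12),
$$E_{\nu_k}[h_k]\le2E_{\rho_k}[h_k]+2v\,KL(\rho_k,\nu_k).$$
Put $\lambda=e^{2\sqrt v}$, which is at least $1$ and at least $ve^{\sqrt v}$. Subadditivity of entropy under $\mu$ and the last three displays give
$$KL(\rho,\mu)\le\sum_kE_\rho[KL(\rho_k,\mu_k)]\le4\lambda\mathcal L(G)+2\lambda.\tag{16}$$

It remains to pass from $\mu$ to $\nu$ on the left. Let $\kappa=b/\ln(1+b)\ge1$. For $0<s\le1/\kappa$ we have $e^{sb}\le1+b$, so by symmetry
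$$E[e^{-sf}V^+(-f)]=\langle e^{-sf'}(f-f')_+^2\rangle\le(1+b)\,v\,E[e^{-sf}].$$
By (3), (4) and the elementary inequality $\kappa^2\ge1+b$,
$$\ln E\left[e^{(Ef-f)/\kappa}\right]\le v/2\qquad\text{and}\qquad\ln E\left[e^{f-Ef}\right]\le v/2 .$$
Using (5) and then (16), we obtain
$$\begin{aligned}KL(\rho,\nu)&=KL(\rho,\mu)+E_\rho[Ef-f]+\ln E\left[e^{f-Ef}\right]\\&\le(1+\kappa)\big(KL(\rho,\mu)+v/2\big)\\&\le8\kappa\lambda\,\mathcal L(G)+5\kappa\lambda .\end{aligned}$$
By homogeneity Lemma 6 applies with $A=8\kappa\lambda$ and $B=5\kappa\lambda$. With Theorem 2 it gives $K_{\rm ent}(f)\le394\,\kappa\lambda\,e^{v/2+16\sqrt v}$. ■

The standard consequences of subadditivity now become available for $\mu_f$. Let $P$ be the Gibbs sampler which picks $k$ uniformly and resamples $x_k$ from $\mu_{k,f}$, and let $D(g)=\sum_k(g-\inf_yS_y^kg)^2$.

**Corollary 7** *Under the assumptions of Theorem 5, let $C$ be the bound given there. For every probability measure $\rho$ with bounded density relative to $\mu_f$, every $j\in\mathbb N$, $g\in\mathcal A(\Omega)$ and $t>0$,*
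$$KL(\rho P^j,\mu_f)\le e^{-j/(Cn)}KL(\rho,\mu_f),\qquad\mu_f\{g-E_f[g]>t\}\le\exp\left(\frac{-t^2}{2C\|D(g)\|_\infty}\right).$$

**Proof.** One step of $P$ maps the density $G$ to $\frac1n\sum_kE_{k,f}[G]$. By convexity its entropy is at most $\mathrm{Ent}_f(G)-\mathcal L(G)/n$, which proves the first bound. Lemma 1, applied to the $\mu_{k,f}$, gives $\mathcal L(e^{sg})\le\frac{s^2}2\|D(g)\|_\infty E_f[e^{sg}]$ for $s>0$. Herbst's argument under $\mu_f$ then proves the second. ■

For example, let $f=\beta F$ on $[0,1]^n$, where $\beta>0$ and $F:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. If $\xi$ is a subgradient of $F$ at $x$, then $F-S^k_yF\le|\xi_k|$ at $x$. So the corollary applies with $v=\beta^2$ and $b=\beta$, whatever the $\mu_k$ are.

## 6 The size of the constants

Let $\mathcal F(v,b)$ be the class of all $f$, on all product spaces, with $V^+(f)\le v$ and differences at most $b$.

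**Proposition 8** *With suprema taken over $f\in\mathcal F(v,b)$:*

*(i) If $v>1$ and $b>0$, then $\sup K_{\rm var}(f)\ge e^{v/2}/(3\sqrt v)$.*

*(ii) If $b^2\ge v>0$, then $\sup K_{\rm ent}(f)\ge b/\big(2\ln(2b^2/v)\big)$.*

*(iii) If $v>0$ is fixed and $b$ is sufficiently large, then $\sup K_{\rm var}(-f)\ge m!/(3e^b)$, where $m=\lfloor ve^b/(2b^3)\rfloor$.*

**Proof.** (i) This is a discrete form of the Gaussian double well in Remark 1.5 of [5]. Let $\mu$ be uniform on $\{-1,1\}^n$, $Y=\sum_kx_k/\sqrt n$, $1\le L<\sqrt v$ and $f=L\min\{|Y|,2L\}$. Flipping $x_k$ changes $f$ by at most $2L/\sqrt n$. It lowers $f$ only if $x_k$ has the sign of $Y$ and $|Y|<2L+2/\sqrt n$, and there are then $n/2+O(\sqrt n)$ such $k$. Each is flipped with probability $1/2$, so $V^+(f)\le L^2(1+o(1))$. Thus $f\in\mathcal F(v,b)$ for large $n$.

Let $g$ be $LY$ truncated to $[-1,1]$. Then $E_f[g]=0$ and $\sum_k\sigma^2_{k,f}(g)\le L^21_{|Y|\le1/L+2/\sqrt n}$. By the central limit theorem
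$$\liminf_{n\to\infty}K_{\rm var}(f)\ge\frac{\int_L^{2L}e^{Lt-t^2/2}dt}{L^2\int_0^{1/L}e^{Lt}dt}\ge\frac{e^{L^2/2}\int_0^1e^{-t^2/2}dt}{(e-1)L}\ge\frac{e^{L^2/2}}{3L}.$$
Let $L\uparrow\sqrt v$.

(ii) Take two Bernoulli variables with mean $q=v/(2b^2)\le1/2$, and $f=-b\max\{x_1,x_2\}$. Then $V^+(f)\le2qb^2=v$. Let $G$ be the indicator of $(1,1)$ and $p=E_f[G]\le e^{-b}$. We have $\mathrm{Ent}_f(G)=p\ln(1/p)\ge pb$. If one variable equals $1$, then $f$ does not depend on the other, so $\mathcal L(G)=2p\ln(1/q)$.

(iii) Let $a=v/b^2\le1$, and take $n$ Bernoulli variables with mean $a/n$ and sum $N$. Put $f=-b(N-m)_+$. It decreases only when a zero is replaced by a one, so $V^+(f)\le ab^2=v$.

Let $M_0$ and $M_1$ be the masses of $\{N\le m\}$ and $\{N>m\}$ under $e^{-f}d\mu$. By Markov's inequality $M_0\ge1/2$. Also $M_1\ge E[e^{b(N-m)}]-1$, which tends to $\exp(a(e^b-1)-bm)-1$ as $n\to\infty$. Since $bm\le ae^b/2$, we have $M_1\ge1$ if $b$ and then $n$ are taken large. So $g=1_{N>m}$ satisfies
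$$E[e^{-f}]\,\sigma^2_{-f}(g)=\frac{M_0M_1}{M_0+M_1}\ge\frac13 .$$
On the other hand $g-S_0^kg=x_k1_{N=m+1}$, and therefore
$$E\Big[e^{-f}\sum_k\sigma^2_{k,-f}(g)\Big]\le(m+1)e^b\mu\{N=m+1\}\le\frac{e^b}{m!}.$$
■

Thus, for fixed $b$, the logarithms of $\sup K_{\rm var}(f)$ and $\sup K_{\rm ent}(f)$ are both asymptotic to $v/2$ as $v\to\infty$. For fixed $v$ and $b\to\infty$ there are three different behaviours:
$$\sup K_{\rm var}(f)=O(1),\qquad\sup K_{\rm ent}(f)\asymp\frac b{\ln b},\qquad\ln\ln\sup K_{\rm var}(-f)\sim b .$$
I have not determined whether the factor $e^{16\sqrt v}$ in Theorem 2 can be replaced by a power of $v$ when $v$ is large.
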